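# Where the Spiral-Down Effect Ends: Competitive Prices in Network Revenue Management with Fine Fare Ladders

Claude

*Autonomous unpublished manuscript*

**Abstract.** An airline that treats fare-class demand as exogenous, and optimizes against its forecast, generates the data for its next forecast. We determine where this process leads on an arbitrary network. The revenue manager solves the standard deterministic linear program and averages untruncated counts of booking requests. Customers substitute among products. Their utilities are linear in price, their valuations are bounded, and differences of valuations have bounded densities. Each product has a ladder of fares running from near zero to the highest valuation, in steps of comparable size at most $\delta$. We prove that, from any initial forecast, the bid prices almost surely end up near the competitive (Walrasian) prices, with an error that vanishes with $\delta$. A system built to maximize revenue thus comes to maximize welfare. For equal steps we obtain explicit bounds. The bounds also hold in expectation for exponential smoothing, with an added noise term. Finally, under any booking control, the welfare loss on a departure is at most the manager's own hindsight regret plus $\delta$ per customer.

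*Subject classifications:* Pricing: revenue management, competitive equilibrium. Forecasting: misspecified models. Networks: bid prices.

## 1. Introduction

Traditional revenue management systems forecast demand for each fare class and then decide which classes to open. The forecasts ignore the fact that demand for one class depends on which other classes are open. The omission persists in practice: Hortaçsu et al. (2021) document that pricing at a large U.S. airline does not account for cross-price elasticities.

Cooper, Homem-de-Mello, and Kleywegt (2006) showed that this error can compound. Open low fares depress high-fare forecasts, which in turn open more low fares. They analyzed this spiral-down effect for one flight with two classes, and found that protection levels may fall, rise, or settle at an intermediate fixed point. They asked for a general account of when each outcome occurs, for a theory covering exponential smoothing, and for ways to avoid the effect.

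A fixed-point equation does not say what the system is accomplishing, but their deterministic example contains a clue. There the airline ends up selling only the low fare when seats outnumber customers, and only the high fare when customers outnumber seats. A market with many small sellers would behave in the same way.

We show that this is an instance of a general law. We consider any network, controlled through the deterministic linear program, with forecasts that average untruncated request counts. Customers follow a random utility model that is linear in price, with bounded valuations and a density condition. Fare ladders cover the whole range of valuations in small steps of comparable size. In this setting, *the process leads to the competitive equilibrium*, up to an error that vanishes with the step (Theorems 1 and 2 and Corollary 1). Each product is then sold at about the market-clearing value of the seats it uses, and seats are allocated so as to nearly maximize total customer value. The result holds from every initial forecast. It requires no contraction property, no monotonicity of the dynamics, and no nondegeneracy of the linear program.

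Three further insights follow within this model. First, what the spiral removes is the airline's market power, including all gains from price discrimination. Revenue can collapse even with perfect fare fences and a full aircraft. Second, the outcome is the same whether one airline or several own the flights. Third, a better optimizer does not help. Any control that looks nearly optimal in hindsight on its own request data has produced a nearly competitive outcome (Theorem 3).

The closest earlier analyses concern a single control variable. Lee et al. (2012) give convergence conditions for empirical quantiles of decision-dependent data and show that the limit can be arbitrarily bad. Cooper and Li (2012) study a manager who uses a two-class buy-up model. Practitioners know that unrestricted fares tend to slide toward the lowest class, and Fiig et al. (2010) developed fare adjustments in response. To our knowledge, no earlier result identifies the limit on a network or establishes convergence to it.

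A related literature studies sellers who estimate a demand curve but omit their competitors' prices (Cooper et al. 2015, Baek et al. 2026, Wu and Zeevi 2026). Those sellers know that their own prices matter, and the benchmarks there are the Nash and monopoly prices. Our limit is the price-taking one. Self-confirming behavior under wrong models is also studied by Esponda and Pouzo (2016) and Perdomo et al. (2020). The retraining theorem of the latter requires a strongly convex objective and weak feedback, whereas our objective is piecewise linear and our feedback is strong.

Several of our ideas have precedents. Ascending processes with small price increments reach approximate equilibria in Kelso and Crawford (1982) and Ausubel and Milgrom (2002), and Theorem 3 adapts their argument that rejected offers certify efficiency. The function $\Phi$ below is a familiar Lyapunov function for price adjustment (e.g., Ausubel 2006). Our descent inequality is of the type used in stochastic majorization-minimization (Mairal 2013). The main new step is to track each customer's surplus, which supplies a second Lyapunov function where descent alone does not suffice.

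Section 2 sets out the model and Section 3 gives two examples. Section 4 states the convergence results, and Section 5 treats arbitrary controls. Section 6 covers several airlines and fare adjustments, and Section 7 concludes. The main proofs are in the Appendix.

## 2. The Framework

A network of legs has a capacity vector $c>0$, measured in seats per expected customer. There are $n$ products, each an itinerary together with a set of restrictions. Product $i$ consumes a nonzero vector $A_i\ge0$ of capacity, and $A$ is the matrix with these columns.

### 2.1. Customers and Fares

A customer has random valuations $v_1,\dots,v_n\le1$. A product that she does not consider has a negative valuation. Option $0$ is not to buy, and its valuation and price are always zero. At prices $p\ge0$ she obtains the surplus

$$u(p):=\max_{0\le i\le n}(v_i-p_i)$$

by choosing a maximizer $I(p)$. We write $\mathbb P_v$ and $\mathbb E_v$ for probability and expectation over $v$.

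**Assumption (A).** For distinct $i,l\in\{0,\dots,n\}$ there are constants $K_{il}$ such that, for all $x\le x'$,

$$\mathbb P_v[\,v_i\ge0,\ v_l\ge0,\ x\le v_i-v_l\le x'\,]\le K_{il}(x'-x).$$

Put $K:=\max\{1,\sum_{i\ne l}K_{il}\}$. The assumption makes $I(p)$ almost surely unique, and it allows correlated valuations and many customer segments. The constant $K$ need not grow with the network. Suppose that each customer considers at most $j$ products and that, given this set, the differences among her options have densities at most $B$. Then $\sum K_{il}\le j(j+1)B$.

**Assumption (B).** There are $\delta\in(0,1/2]$ and $\theta\in(0,1]$ such that each product $i$ has an unbounded ladder $F_i$ of fares, with lowest fare in $(0,\delta]$ and consecutive differences in $[\theta\delta,\delta]$.

We speak of *equal steps* when $\theta=1$. A *class* is a pair $(i,f)$ with $f\in F_i$ and $f\le1$, and $J$ is the number of classes. Fares above $1$ are never paid and merely represent a closed product. Assumptions (A) and (B) are in force unless stated otherwise.

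### 2.2. Revenue Manager's Booking Control

Given a forecast $d\ge0$ of demand by class, the manager solves

$$V(d):=\max\Big\{\sum_{i,f}f\,x_{if}:\ \sum_{i,f}A_ix_{if}\le c,\ 0\le x\le d\Big\}.\tag{1}$$

By linear programming duality,

$$V(d)=\min_{\pi\ge0}\Big\{c\cdot\pi+\sum_{i,f}d_{if}(f-A_i\cdot\pi)^+\Big\}.\tag{2}$$

He takes any optimal $x$ and $\pi$, and forms the bid prices $b:=A^{\mathsf T}\pi$. Fare $f$ of product $i$ is open if $f>b_i$ and closed if $f<b_i$. If $f=b_i$, it is open with probability $x_{if}/d_{if}$, or with any probability when this ratio is undefined. This is bid-price control with probabilistic admission at the margin (cf. Talluri and van Ryzin 1998, Jasin and Kumar 2012).

Let $q_i$ be the lowest open fare of product $i$, and let $\mu$ be the law of the vector $q$. Its coordinates may be dependent. By Assumption (B) and complementary slackness,

$$b_i\le q_i\le b_i+\delta,\qquad x_{if}=d_{if}\,\mu[q_i\le f].\tag{3}$$

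### 2.3. Revenue Manager's Observed Data

A customer facing prices $p$ *requests* class $(i,f)$ if $v_i-f\ge u(p)$. She thus requests the class she buys and every closed class she would have preferred. Let

$$D_{if}(p):=\mathbb P_v[v_i-f\ge u(p)].$$

This is the demand that the class would receive if it were open and nothing else changed. The manager observes it with noise and regards it as exogenous.

As in Example 2.2.A of Cooper et al. (2006), the data are untruncated. They record what customers request under the posted control, without distortion from sell-outs. The manager's only mistake is therefore his model.

### 2.4. Dynamics of the Process

The initial forecast $d^0\ge0$ is arbitrary. At stage $k$, the forecast $d^k$ yields $x^k,\pi^k,b^k,\mu^k$, all measurable with respect to the history $\mathcal F^k$. The manager then observes

$$X^{k+1}=\int D(q)\,\mu^k(dq)+\xi^{k+1}\ \ge0,\tag{4}$$

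where $\mathbb E[\xi^{k+1}\mid\mathcal F^k]=0$ and $\mathbb E[\|\xi^{k+1}\|_2^2\mid\mathcal F^k]\le\sigma^2$. For example, request counts from a Poisson number of customers, divided by the mean number $\lambda$, satisfy this with $\sigma^2=J/\lambda$. The update is

$$d^{k+1}=(1-\alpha_k)d^k+\alpha_kX^{k+1},\tag{5}$$

with deterministic weights $\alpha_k\in(0,1]$. For long-run statements we consider two cases.

- **(W1) Averaging.** $\sum\alpha_k=\infty$ and $\sum\alpha_k^2<\infty$. This includes the sample mean.
- **(W2) Exponential smoothing.** $\alpha_k=\alpha\le1/2$ for all $k$.

### 2.5. Competitive Prices

Let $y_i(p):=\mathbb P_v[I(p)=i]$ for $i\ge1$. Leg prices $\pi^*\ge0$ are *competitive* if, with $b^*:=A^{\mathsf T}\pi^*$,

$$Ay(b^*)\le c,\qquad \pi^*\cdot\big(c-Ay(b^*)\big)=0.\tag{6}$$

That is, demand fits capacity and legs with spare seats are free. The revenue at such prices is $c\cdot\pi^*$. The function

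$$\Phi(\pi):=c\cdot\pi+\mathbb E_v\,u(A^{\mathsf T}\pi)$$

is convex and coercive on $\pi\ge0$, with gradient $c-Ay(A^{\mathsf T}\pi)$. Its minimizers are therefore exactly the competitive prices, and they form a nonempty compact set $\Pi^*$.

By (6), the minimum equals $W^*:=\mathbb E_v\,v_{I(b^*)}$. By weak duality, $W^*$ is the largest expected customer value, or *welfare*, of any allocation that meets the capacities in expectation. We measure distance from equilibrium by

$$\Delta(\pi):=\Phi(\pi)-W^*\ge0,\qquad \Delta_k:=\Delta(\pi^k).$$

## 3. Two Deterministic Examples

**Example 3.1 (The speed of the spiral).** Take one leg with $c>1$, one product using one seat, and fares $\delta,2\delta,\dots$. Valuations are uniform on $[1/2,1]$ and there is no noise. Let $d^0=D(p^0)$ for a fare $p^0\le1/2$. At such prices every customer buys, and requests every fare up to the one she pays.

The total forecast $\bar r_k:=\sum_fd^k_f$ is then the smoothed rank of past prices. Let $r'$ be the rank of a past price drawn with the smoothing weights, and let $r$ be the rank of the current price, drawn independently. Planned sales equal $\mathbb E(r'-r+1)^+$. While prices are falling, the positive part is redundant. Filling the aircraft therefore requires $\mathbb Er=\bar r_k-(c-1)$, and by induction

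$$\bar r_{k+1}=\bar r_k-\alpha_k(c-1)\qquad\text{as long as }\bar r_k>c.$$

The price falls at a rate proportional to excess supply, as if set by a Walrasian auctioneer. A price change of order one requires $\sum\alpha_k$ to be of order $1/\delta$. This takes of order $1/(\alpha\delta)$ departures under exponential smoothing, and exponentially many in $1/\delta$ under the sample mean.

**Example 3.2 (Perfect fences and a full aircraft).** Take one leg with $c=1/2$ and two products, each using one seat. Half of the customers consider only product 1, with valuations uniform on $[0,1]$. The others consider only product 2, with valuations uniform on $[0,a]$, where $a<1$.

The revenue-maximizing prices $(1/2,a/2)$ fill the aircraft and earn $(1+a)/8$. The competitive price is $a/(1+a)$ for both products. It also fills the aircraft, but earns only the fraction $4a/(1+a)^2$ of the optimum. This fraction is 64% at $a=1/4$ and tends to zero with $a$. By the results below, a system with fine ladders moves to the second outcome even when started at the first.

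## 4. Convergence to Competitive Prices

We first isolate the part of the forecast that is due to noise and to the initial guess. Fix any $p^0\in\prod_iF_i$, and let

$$e^0:=d^0-D(p^0),\qquad e^{k+1}:=(1-\alpha_k)e^k+\alpha_k\xi^{k+1},\qquad \beta_k:=10K\delta+\|e^k\|_1/\delta.$$

For long-run statements we use the following notation.

| Weights | $\beta$ | $\Delta_\infty$ |
|---|---|---|
| (W1) | $10K\delta$ | $\limsup_k\Delta_k$ |
| (W2) | $10K\delta+\sigma\sqrt{\alpha J}/\delta$ | $\limsup_k\mathbb E\Delta_k$ |

Under (W1), bounds on $\Delta_\infty$ hold with probability one (w.p.1). Finally, let $\kappa:=1+\max\{\sum_ix_i:Ax\le c,\ x\ge0\}$.

### 4.1. Equal Steps

**Theorem 1.** *Suppose that Assumptions (A) and (B) hold with $\theta=1$.*

*(i) Under (W1) or (W2), $\ \Delta_\infty\le2\sqrt\beta+4\beta$.*

*(ii) For any weights and any $k_0<k_1$, let $\tau:=\sum_{k=k_0}^{k_1-1}\alpha_k$ and $\bar\beta:=\max_{k_0\le k\le k_1}\mathbb E\beta_k$. Then*

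$$\frac1\tau\sum_{k=k_0}^{k_1-1}\alpha_k\,\mathbb E\Delta_k\le3\bar\beta+\frac{3\kappa}{\delta\tau},\qquad \mathbb E\Delta_{k_1}\le3\bar\beta+\frac{3\kappa}{\delta\tau}+\bar\beta\delta\tau.$$

Under averaging, the bound in (i) depends only on $K\delta$. The topology and capacities of the network do not enter. The time scale $1/\delta$ in (ii) matches Example 3.1.

The proof uses two quantities. The first is the manager's forecast revenue plus the customers' smoothed surplus. It bounds $\Phi(\pi^k)$ from above and cannot increase, apart from noise and terms of order $K\delta^2$. This does not exclude stalling, because the objective in (2) is piecewise linear.

The second quantity is essentially the mean squared difference between a customer's recent surplus and her competitive surplus. Summing over the classes she requests produces the increment of this square, which forces progress. Substitution between products disturbs the sum, but each disturbance either involves a nearly indifferent customer or is paid for by a decrease in the first quantity.

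### 4.2. Unequal Steps

The square arises from equal spacing. A different argument gives convergence without it, although with a weaker bound.

**Theorem 2.** *There is an absolute constant $C$ such that, under Assumptions (A) and (B) and either (W1) or (W2), if $\beta\le1/2$ then*

$$\Delta_\infty\le\frac{C}{\theta^2\log(1/\beta)}.$$

### 4.3. Prices, Sales, and Revenue

Let $R(q):=\mathbb E_v\,q_{I(q)}$ be the revenue per customer at prices $q$, before any sell-out.

**Proposition 1.** *Let $\pi\ge0$, $b=A^{\mathsf T}\pi$, and $b_i\le q_i\le b_i+\delta$ for all $i$. For every $\pi^*\in\Pi^*$,*

$$\mathbb P_v[I(q)\ne I(b^*)]\le K\delta+2\sqrt{K\Delta(\pi)},$$

$$|R(q)-c\cdot\pi^*|\le\mathbb P_v[I(q)\ne I(b^*)]+\delta+\|b-b^*\|_\infty.$$

**Corollary 1.** *Fix a network, a valuation distribution satisfying (A), and $\theta$. For every $\varepsilon>0$ there is $\delta_0>0$ such that the following holds for all ladders satisfying (B) with $\delta\le\delta_0$, all initial forecasts, and all weights satisfying (W1). W.p.1, for every sufficiently large $k$ there is $\pi^*\in\Pi^*$ such that, for every $q$ in the support of $\mu^k$,*

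$$\|\pi^k-\pi^*\|_\infty\le\varepsilon,\qquad \mathbb P_v[I(q)\ne I(b^*)]\le\varepsilon,\qquad |R(q)-c\cdot\pi^*|\le\varepsilon.$$

In particular, welfare is eventually within $\varepsilon$ of $W^*$, and expected demand on each leg exceeds capacity by at most $\varepsilon$ times the largest entry of $A$. When competitive prices are unique, the corollary also determines the net direction of the spiral. A product's fare spirals down if it starts above the market-clearing value of its seats, and up if it starts below.

## 5. Arbitrary Booking Controls

One might suspect that the competitive outcome is peculiar to the control of Section 2.2. The next result shows that it follows from the criterion by which such controls are judged.

Consider one departure with $N$ customers, whose valuations $v^1,\dots,v^N$ are arbitrary with entries at most $1$. In this section $c$ is measured in seats. The control is also arbitrary. It may use nesting, dynamic programming, or reoptimization, provided that the vector $Z$ of product sales satisfies $AZ\le c$.

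Customer $j$ obtains surplus $s_j\ge0$, and if she buys, she pays a fare $f_j$ for a product $i_j$. Let $\hat R$ be the revenue and $\hat W:=\hat R+\sum_js_j$ the welfare. Let $\hat W^*$ be the largest welfare of any feasible assignment of products to these customers.

The recorded requests are $X_{if}:=\#\{j:v^j_i-f\ge s_j\}$. A manager who believes them to be exogenous measures his hindsight regret by

$$\mathrm{Reg}:=V(X)-\hat R.$$

This is a linear programming version of the revenue opportunity measure of Smith et al. (1992).

**Theorem 3.** *Suppose only that lowest fares and fare steps are at most $\delta$. Let $\pi$ attain the minimum in (2) for $d=X$, and let $b=A^{\mathsf T}\pi$. Write $u_j(b)$ for the surplus of customer $j$ at prices $b$. Then*

$$\hat W^*-\hat W\ \le\ c\cdot\pi+\sum_ju_j(b)-\hat W\ \le\ \mathrm{Reg}+\delta N,\tag{7}$$

$$\pi\cdot(c-AZ)+\sum_{j\text{ buys}}|f_j-b_{i_j}|\ \le\ \mathrm{Reg}+\delta N.\tag{8}$$

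Thus, when $\delta$ and $\mathrm{Reg}/N$ are small, the allocation is nearly efficient, customers on average pay nearly the sum of their leg prices, and unsold seats have little value at those prices. Conversely, a control that raises revenue by excluding customers, as a monopolist should, incurs a deadweight loss. By (7), all but $\delta N$ of that loss appears in the manager's reports as missed revenue.

## 6. Extensions

### 6.1. Several Airlines

Suppose that the legs are divided among airlines and that each product uses the legs of one airline. Each airline observes requests for its own classes, applies (5) with common weights, and solves its own linear program. Program (1) separates into these programs, so the joint process is an instance of Section 2. All results of Section 4 apply unchanged. In this model, a merger that keeps the products and the forecasting system does not change the limiting outcome.

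### 6.2. Fare Adjustments

Suppose that the manager subtracts a markup $m_i\ge0$ from each fare of product $i$ before solving (1), and discards the fares $f\le m_i$. This is a simple form of the adjustment of Fiig et al. (2010). The net fares satisfy (B), and the net valuations $v_i-m_i$ satisfy (A) with the same $K$. Section 4 therefore applies to the net problem, with

$$\Phi_m(\pi):=c\cdot\pi+\mathbb E_v\,u(m+A^{\mathsf T}\pi).$$

Let $\bar p\ge0$ be any prices with $Ay(\bar p)\le c$, such as the revenue-maximizing ones. Choose $\bar\pi\ge0$ that vanishes on legs with spare capacity and satisfies $A^{\mathsf T}\bar\pi\le\bar p$. Set $m:=\bar p-A^{\mathsf T}\bar\pi$. Then $\bar\pi$ satisfies (6) for the net problem. By Theorem 2 and Proposition 1, under (W1) and with sufficiently fine ladders, all but an arbitrarily small fraction of customers eventually choose as they would at $\bar p$.

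## 7. Conclusions

With fine fare ladders and untruncated request data, repeated forecasting and bid-price optimization acts as a market-clearing process. Its long-run revenue loss is approximately the difference between monopoly revenue and competitive revenue.

### 7.1. Implications for Practice

Better estimates of class demand do not remove this loss, since Theorem 1 applies even without noise. By Theorem 3, neither does a control with lower hindsight regret. Indeed, that measure penalizes the exercise of market power. Section 6.2 shows that the existing system can still be used: it will clear the network around markups that are supplied to it. Choosing those markups requires information about price sensitivity, which the independent-demand model does not represent.

### 7.2. Future Directions

Our convergence results do not cover coarse ladders, ladders with a substantial lowest fare that is not netted out as in Section 6.2, or data distorted by sell-outs. It would be useful to know whether the process can cycle in those cases. For nested protection levels, Theorem 3 describes any outcome with small regret, but does not show that the process reaches one. We also do not know the best dependence on $\delta$ in Theorems 1 and 2.

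## Appendix. Auxiliary Results and Proofs

A *ladder vector* is an element of $\prod_iF_i$. A ladder vector $q$ is *compatible* with $b\ge0$ if $q\ge b$ and no fare of any product $l$ lies strictly between $b_l$ and $q_l$. Every $q$ in the support of $\mu^k$ is compatible with $b^k$.

By (B), each interval $(x,x+\delta]$ with $x\ge0$ contains a fare of each product. Hence compatibility implies $q_l\le b_l+\delta$. By (A), for almost every $v$ the nonnegative surpluses $v_l-f$ of different classes are distinct and nonzero. We consider only such $v$, except in the proof of Theorem 3.

### A.1. A Single Customer

Fix $v$, a ladder vector $p$ (past prices), and $b\ge0$ (current bid prices). Let $i:=I(p)$ and $s:=u(p)$. For $l=0,\dots,n$ define

$$g_l:=v_l-b_l-s,\qquad H_l:=\sum_{f\in F_l,\ f\le v_l-s}(f-b_l)^+,$$

with $H_0:=0$. Let

$$h:=s+\sum_lH_l-u(b)=\sum_lH_l-\max_lg_l,$$

$$\mathcal L:=\{l\ne i:\ v_l\ge0,\ g_l\ge-\delta\},\qquad \nu:=\#\{l\in\mathcal L:g_l\le4\delta\},\qquad \eta:=h/\delta+2\nu.$$

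Every $l\notin\mathcal L\cup\{i\}$ has $g_l<0$.

**Lemma 1.** *We have $\mathbb E_v\nu\le5K\delta$ and*

$$\delta\eta\ \ge\ \Big(\sum_lg_l^+-\max_lg_l\Big)+\delta|\mathcal L|+\sum_l(g_l-4\delta)^+.\tag{9}$$

*The three terms on the right are nonnegative, so $\eta\ge0$.*

*Proof.* An option $l$ counted by $\nu$ satisfies $v_i,v_l\ge0$ and $v_l-v_i\in[b_l-p_i-\delta,\ b_l-p_i+4\delta]$. Summing (A) over ordered pairs gives the first claim.

Next we show that

$$H_l\ge(g_l-\delta)^++(g_l-2\delta)^+\ \text{ for all }l,\qquad H_i\ge g_i^++(g_i-\delta)^+.\tag{10}$$

For $l\ge1$, the sum $H_l$ runs over fares up to $b_l+g_l$. For $j=1,2$, if $g_l\ge j\delta$, the interval $(b_l+g_l-j\delta,\ b_l+g_l-(j-1)\delta]$ contains a fare, which contributes at least $g_l-j\delta$. If $i\ge1$, then $b_i+g_i=p_i$ is itself a fare and contributes $g_i^+$. If also $g_i>\delta$, there is a preceding fare, which contributes at least $g_i-\delta$. For option $0$, (10) holds because $g_0=-s\le0$.

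For $l\in\mathcal L$, considering $g_l\le4\delta$ and $g_l>4\delta$ separately in (10) gives

$$H_l+2\delta\,\mathbb I_{\{g_l\le4\delta\}}\ge g_l^++\delta+(g_l-4\delta)^+.$$

Also $H_i\ge g_i^++(g_i-4\delta)^+$. Add these inequalities and subtract $\max_lg_l$. □

Now fix in addition a vector $q$ compatible with $b$ and a number $z\in[0,1]$. Let $t:=u(q)$. Define

$$S:=\{(l,f):f\in F_l,\ q_l\le f\le v_l-s\},\qquad Y:=s-z+\sum_{(l,f)\in S}(z-v_l+f).$$

The set $S$ consists of the classes requested at $p$ that are open at $q$. Each term of the sum is at most $1$. The number $N_l$ of classes of product $l$ in $S$, with $N_0:=0$, satisfies

$$N_l=0\ \text{ if }g_l<0,\qquad N_l\le1+g_l/(\theta\delta)\ \text{ if }g_l\ge0.\tag{11}$$

**Lemma 2.** *Suppose that $\theta=1$, and let $\Gamma(x):=(x-z+\delta/2)^2/(2\delta)$. Then*

$$Y\le\Gamma(s)-\Gamma(t)+2\eta.$$

*Proof.* Put $a:=(t-s)/\delta$, $w:=z-(s+t)/2\in[-1,1]$, and $j:=I(q)$. If $j=i$, then $a$ is an integer. We have $\Gamma(s)-\Gamma(t)=aw-(t-s)/2$ and $s-z=-w-(t-s)/2$. We must therefore show that

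$$E:=\sum_{(l,f)\in S}(z-v_l+f)-(a+1)w\ \le\ 2\eta.$$

Note that $v_j\ge0$ and $g_j\ge t-s$.

*Case 1: $a\le-1$.* Here $S$ is empty, so $E\le|a+1|$. Also $\max_lg_l=u(b)-s\le t+\delta-s=\delta(a+1)$. By (9), $\eta\ge|a+1|$.

*Case 2: $-1<a<0$.* Again $S$ is empty, so $E\le1$. Since $a$ is not an integer, $j\ne i$. Since $g_j>-\delta$, we have $j\in\mathcal L$, and so $\eta\ge1$.

*Case 3: $a\ge0$ and $j=0$.* Then $s=t=0$, the set $S$ is empty, and $E=-z\le0$.

*Case 4: $a\ge0$ and $j\ge1$.* The classes of product $j$ in $S$ have surpluses $t,t-\delta,\dots,t-\lfloor a\rfloor\delta$. Their mean is at least $(s+t)/2$, so they contribute at most $(\lfloor a\rfloor+1)w$. Hence

$$E\le(a-\lfloor a\rfloor)+\sum_{l\ne j}N_l.$$

The first term vanishes if $j=i$. Otherwise $j\in\mathcal L$, and the term is at most $1\le\eta$.

For the second term, let $l^*$ maximize $g_l$, so that $g_{l^*}\ge0$. At most $|\mathcal L|$ other options have $g_l\ge0$. Because steps are equal and $j$ is the best option at $q$, we have $N_j=\max_lN_l$. By (11) and (9),

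$$\sum_{l\ne j}N_l\le\sum_{l\ne l^*}N_l\le|\mathcal L|+\frac1\delta\Big(\sum_lg_l^+-g_{l^*}\Big)\le\eta.\qquad\square$$

For unequal steps, let $r(p)$ be the rank, within its ladder, of the fare that the customer pays at $p$. Set $r(p):=0$ if she does not buy.

**Lemma 3.** *For any $\theta$, we have $Y\le(\eta+6)/\theta$. If $\eta<\theta$, then*

$$|u(p)-u(q)|\le5\delta,\qquad|r(p)-r(q)|\le5/\theta,\qquad Y\le\big(r(p)-r(q)\big)\big(z-u(p)\big).$$

*Proof.* Since $\max_lg_l\le4\delta+\sum_l(g_l-4\delta)^+$, inequality (9) gives $\delta|\mathcal L|+\sum_lg_l^+\le\delta(\eta+4)$. By (11), $|S|\le1+(\eta+4)/\theta$. The first claim follows from $Y\le1+|S|$.

Suppose that $\eta<\theta$. By (9), $\mathcal L$ is empty and $-\theta\delta<\max_lg_l<5\delta$. An option attaining this maximum has $v_l\ge b_l\ge0$ and $g_l>-\delta$, so it must be $i$. If $i=0$, then $I(q)=0$, the set $S$ is empty, and $Y=-z\le0$, as required.

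If $i\ge1$, then $p_i-5\delta<b_i<p_i+\theta\delta$. By compatibility, $q_i$ exceeds $p_i-5\delta$ and is at most the fare following $p_i$. Thus $v_i-q_i\ge s-\delta$. Every other option with $v_l\ge0$ has $v_l-q_l\le s+g_l<s-\delta$, so $I(q)=i$. This gives the first two bounds. Moreover, $S=\{(i,f):q_i\le f\le p_i\}$ has exactly $r(p)-r(q)+1$ elements, each with surplus at least $s$. This gives the third. □

### A.2. The Process

Fix $\pi^*\in\Pi^*$, and from now on take $z:=u(b^*)$, which depends on $v$. Let $\rho^0$ be the point mass at $p^0$, and let $\rho^{k+1}:=(1-\alpha_k)\rho^k+\alpha_k\mu^k$. By (4) and (5),

$$d^k=\int D(p)\,\rho^k(dp)+e^k.\tag{12}$$

Write $\langle\cdot\rangle_k$ for the average over independent $v$, $p\sim\rho^k$, and $q\sim\mu^k$, with $b=b^k$ and the history held fixed.

A *window* is a range $k_0\le k<k_1$. Sums over $k$ below run over the window, and $\tau:=\sum\alpha_k$. For any bounded function $\psi$ of the customer and a price vector, the recursion for $\rho^k$ gives

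$$\sum\alpha_k\langle\psi(p)-\psi(q)\rangle_k=\langle\psi(p)\rangle_{k_0}-\langle\psi(p)\rangle_{k_1}.\tag{13}$$

Define

$$\Lambda_k:=V(d^k)+\langle u(p)\rangle_k-W^*,\qquad \zeta_{k+1}:=\sum_{i,f}\xi^{k+1}_{if}(f-b_i^k)^+.$$

Then $\Lambda_k+W^*\in[0,\kappa]$. The $\zeta_{k+1}$ are martingale differences with conditional variance at most $J\sigma^2$.

**Lemma 4.** *For every $k$,*

$$\Delta_k\le\Lambda_k+\delta\beta_k,\tag{14}$$

$$\Lambda_{k+1}+\alpha_k\delta\langle\eta\rangle_k\le\Lambda_k+\alpha_k\delta\beta_k+\alpha_k\zeta_{k+1},\tag{15}$$

$$\Lambda_k\le\langle Y\rangle_k+\delta\beta_k.\tag{16}$$

*Proof.* By (2) and (12), $\Lambda_k-\Delta_k=\langle h\rangle_k+\sum_{i,f}e^k_{if}(f-b^k_i)^+$. All class fares are at most $1$, so the bound on $\mathbb E_v\nu$ gives

$$\delta\langle\eta\rangle_k\le\Lambda_k-\Delta_k+\delta\beta_k.\tag{17}$$

Since $\eta\ge0$, (14) follows.

Consider a customer facing $q$ in the support of $\mu^k$. Every class $(l,f)$ that she requests but does not buy is closed, and so has $f\le b_l^k$. Her surplus plus the sum of $(f-b^k_l)^+$ over her requests therefore equals $v_{I(q)}-b^k_{I(q)}$, which is at most $u(b^k)$. Using $\pi^k$ as a feasible point in (2) for $d^{k+1}$, we obtain

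$$\Lambda_{k+1}\le(1-\alpha_k)\Lambda_k+\alpha_k(\Delta_k+\zeta_{k+1}).$$

Together with (17), this gives (15).

Finally, let $\hat b_l:=\min\{b_l^*,1\}$. Since valuations are at most $1$, we have $u(\hat b)=z$. Feasibility of $x^k$, followed by (3) and (12), gives

$$V(d^k)\le c\cdot\pi^*+\sum_{l,f}(f-\hat b_l)x^k_{lf}\le c\cdot\pi^*+\Big\langle\sum_{(l,f)\in S}(f-\hat b_l)\Big\rangle_k+\|e^k\|_1.$$

Now $f-\hat b_l\le z-v_l+f$ and $W^*=c\cdot\pi^*+\mathbb E_vz$. Adding $\langle s\rangle_k-W^*$ to both sides proves (16). □

**Lemma 5.** *If $\theta=1$, then on every window*

$$\sum\alpha_k\langle Y\rangle_k\le\frac1\delta+2\sum\alpha_k\langle\eta\rangle_k.\tag{18}$$

*For any $\theta$, on every window in which all $\alpha_k\le1/2$,*

$$\sum\alpha_k\langle Y\rangle_k\le\frac{49}{\theta^2}\Big(1+\delta\tau+4^\tau\sum\alpha_k\langle\eta\rangle_k\Big).\tag{19}$$

*Proof.* For (18), apply Lemma 2 and then (13) with $\psi(p)=\Gamma(u(p))$, which lies in $[0,1/\delta]$.

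For (19), give each customer an independent reference price vector $p^\circ\sim\rho^{k_0}$, and include it in all averages. Identity (13) remains valid. Call $p$ *near* if

$$|u(p)-u(p^\circ)|\le5\delta\quad\text{and}\quad|r(p)-r(p^\circ)|\le5/\theta.$$

Let $\chi(p)$ be $0$ if $p$ is near and $1$ otherwise. Define

$$\Psi(p):=\big(1-\chi(p)\big)\big(r(p)-r(p^\circ)\big)\big(z-u(p^\circ)\big),$$

so that $|\Psi|\le5/\theta$.

If $\eta<\theta$ and both $p$ and $q$ are near, Lemma 3 gives $Y-\Psi(p)+\Psi(q)\le25\delta/\theta$. In all other cases, it bounds this quantity by $(\eta+16)/\theta$. The indicator of those other cases is at most $\eta/\theta+\chi(p)+\chi(q)$. Hence

$$Y\le\Psi(p)-\Psi(q)+\frac{25\delta}\theta+\frac{17\eta}{\theta^2}+\frac{16}\theta\big(\chi(p)+\chi(q)\big).\tag{20}$$

By Lemma 3 with $p^\circ$ in place of $p$, the vector $q$ is near unless $\eta$, evaluated at $(v,p^\circ,b^k)$, is at least $\theta$. Since $1-\alpha\ge4^{-\alpha}$ on $[0,1/2]$, we have $\rho^k\ge4^{-\tau}\rho^{k_0}$ throughout the window. As $\eta\ge0$, Markov's inequality gives

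$$\langle\chi(q)\rangle_k\le4^\tau\langle\eta\rangle_k/\theta.$$

By (13),

$$\sum\alpha_k\langle\chi(p)\rangle_k\le1+\sum\alpha_k\langle\chi(q)\rangle_k,\qquad \sum\alpha_k\langle\Psi(p)-\Psi(q)\rangle_k\le10/\theta.$$

Averaging (20) and summing over the window now yields

$$\sum\alpha_k\langle Y\rangle_k\le\frac{26+25\delta\tau}{\theta}+\frac{17+32\cdot4^\tau}{\theta^2}\sum\alpha_k\langle\eta\rangle_k,$$

which implies (19). □

In the next lemma and its applications, statements under (W1) concern almost every sample path. Under (W2), each random quantity is replaced by its expectation.

**Lemma 6.** *Under (W1) or (W2), for each $T>0$ there is a sequence of windows with $k_0\to\infty$ and $\tau\in[T,T+1]$ along which*

$$\frac1\tau\sum\alpha_k\langle\eta\rangle_k\le\beta+o(1),\qquad \Delta_\infty\le\frac1\tau\sum\alpha_k\langle Y\rangle_k+\delta\beta(T+3)+o(1).$$

*Proof.* We have

$$\mathbb E\big[\|e^{k+1}\|_2^2\mid\mathcal F^k\big]\le(1-\alpha_k)\|e^k\|_2^2+\alpha_k^2\sigma^2.$$

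Under (W1), the sequence $\|e^k\|_2^2+\sum_{j<k}\alpha_j\|e^j\|_2^2+\sigma^2\sum_{j\ge k}\alpha_j^2$ is a nonnegative supermartingale, so it converges w.p.1. Thus $\sum_j\alpha_j\|e^j\|_2^2$ is finite and $\|e^k\|_2$ converges. Since $\sum_j\alpha_j=\infty$, the limit is zero. The martingale $\sum_{j<k}\alpha_j\zeta_{j+1}$ is bounded in $L^2$ and also converges.

Under (W2), $\limsup\mathbb E\|e^k\|_2^2\le\alpha\sigma^2$, so $\limsup\mathbb E\|e^k\|_1\le\sigma\sqrt{\alpha J}$. Also $\mathbb E\zeta_{k+1}=0$.

In both cases, therefore, $\limsup\beta_k\le\beta$, and sums of consecutive terms $\alpha_k\zeta_{k+1}$ are uniformly $o(1)$ as their starting index grows.

Let $\bar\Lambda:=\limsup\Lambda_k$, and choose $k_1\to\infty$ with $\Lambda_{k_1}\to\bar\Lambda$. Let $k_0$ be the largest index for which $\tau\ge T$. Then $\tau\le T+1$, $k_0\to\infty$, and $\Lambda_{k_0}-\Lambda_{k_1}\le o(1)$. Summing (15) over the window gives the first claim.

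Summing (15) from $k$ to $k_1-1$, and then using (16), gives uniformly over the window

$$\Lambda_{k_1}\le\langle Y\rangle_k+\delta\beta(T+2)+o(1).$$

Take the weighted average over $k$, and note that $\Delta_\infty\le\bar\Lambda+\delta\beta$ by (14). □

### A.3. Proofs of the Main Results

*Proof of Theorem 1.* (i) By Lemma 6 and (18),

$$\Delta_\infty\le\frac1{\delta T}+2\beta+\delta\beta(T+3).$$

With $T=1/(\delta\sqrt\beta)$, the right side is $2\sqrt\beta+(2+3\delta)\beta\le2\sqrt\beta+4\beta$.

(ii) Summing (15) and taking expectations gives $\mathbb E\sum\alpha_k\langle\eta\rangle_k\le\kappa/\delta+\bar\beta\tau$. By (16) and (18),

$$\frac1\tau\sum\alpha_k\mathbb E\Lambda_k\le\frac{1+2\kappa}{\delta\tau}+(2+\delta)\bar\beta.$$

By (15), $\mathbb E\Lambda_{k_1}\le\mathbb E\Lambda_k+\bar\beta\delta\tau$ for each $k$ in the window. Both bounds now follow from (14), since $\kappa\ge1$ and $\delta\le1/2$. □

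*Proof of Theorem 2.* Eventually $\alpha_k\le1/2$. By Lemma 6 and (19),

$$\Delta_\infty\le\frac{49}{\theta^2}\Big(\frac1T+\delta+4^{T+1}\beta\Big)+\delta\beta(T+3).$$

Take $T=\log(1/\beta)/\log16$, so that $4^{T+1}\beta=4\sqrt\beta$. Since $\delta\le\beta\le1/2$, each of $\delta$, $\sqrt\beta$, and $\delta\beta(T+3)$ is at most an absolute constant times $1/T$. □

*Proof of Proposition 1.* Let $i:=I(q)$, $i^*:=I(b^*)$, and $\ell:=u(b)-(v_{i^*}-b_{i^*})\ge0$. Since $W^*=\mathbb E_vv_{i^*}$,

$$\Delta(\pi)=\pi\cdot\big(c-Ay(b^*)\big)+\mathbb E_v\ell\ \ge\ \mathbb E_v\ell.$$

Because $i$ is optimal at $q$,

$$-\delta\le(v_i-b_i)-(v_{i^*}-b_{i^*})\le\ell.$$

For $x>0$, Assumption (A) therefore gives $\mathbb P_v[i\ne i^*,\ \ell\le x]\le K(x+\delta)$. Markov's inequality gives $\mathbb P_v[\ell>x]\le\Delta(\pi)/x$. Taking the infimum of the sum over $x$ proves the first bound.

For the second, (6) gives $c\cdot\pi^*=\mathbb E_vb^*_{i^*}$. Both payments $q_i$ and $b^*_{i^*}$ lie in $[0,1]$. When $i=i^*$, they differ by at most $\delta+\|b-b^*\|_\infty$. □

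*Proof of Corollary 1.* The function $\Phi$ is continuous and coercive, and does not depend on the ladders. Hence the distance from $\pi$ to $\Pi^*$ tends to zero as $\Delta(\pi)\to0$. Under (W1), the bound in Theorem 2 tends to zero with $\delta$. Apply Proposition 1 with the point of $\Pi^*$ nearest to $\pi^k$. □

*Proof of Theorem 3.* For customer $j$, define $g_l^j$ and $H_l^j$ as in Section A.1, with $s=s_j$ and with $i$ her actual choice. The proof of (10) uses only that $s\ge0$, that lowest fares and steps are at most $\delta$, and that a buyer pays a fare on the ladder. Hence (10) applies. By (2),

$$V(X)=c\cdot\pi+\sum_j\sum_lH_l^j.$$

By (10), $\sum_lH_l^j\ge\max_lg_l^j-\delta=u_j(b)-s_j-\delta$. Summing over $j$ and subtracting $\hat R$ gives the second inequality in (7). The first is weak duality.

For a buyer, put $\gamma_j:=f_j-b_{i_j}=g^j_{i_j}$. Then $\hat R=\pi\cdot AZ+\sum_{j\text{ buys}}\gamma_j$, so

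$$\mathrm{Reg}\ge\pi\cdot(c-AZ)+\sum_{j\text{ buys}}\big(H^j_{i_j}-\gamma_j\big).$$

By (10), $H^j_{i_j}-\gamma_j\ge\gamma_j^++(\gamma_j-\delta)^+-\gamma_j\ge|\gamma_j|-\delta$. This proves (8). □
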